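# Exactly Unbiased and Monotone Offline Reinforcement Learning for Tabular Problems with a Known Behavior Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Offline reinforcement learning (RL) methods usually control the bias of the critic, and the loss relative to the behavior policy, up to a statistical error or a failure probability. We show that both can be removed exactly, in expectation, for tabular episodic problems with returns in $[0,1]$ and a known Markov behavior policy. We construct an efficient algorithm that uses the value of the behavior policy as an anchor and outputs a randomized, history-dependent policy. On every such problem, its expected return starts at that of the behavior policy and never decreases as the number $n$ of episodes grows. Its value estimate is bounded and exactly unbiased for the policy returned. With horizon $H$, $S$ states per step and $A$ actions, its expected suboptimality against any deterministic Markov policy with concentrability $C$ is $\widetilde O\big(\sqrt{CH(S+H)/n}+CH^3S/n\big)$. This is minimax optimal up to logarithms when $S\ge H$, $2\le C\le A$ and $n$ is large. We also show that the anchor cannot be dropped. Given only independent one-step transitions, any learner that is exactly harmless or exactly unbiased does no better than a coin flip on a fixed deterministic problem, at every sample size.

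## I. Introduction

Offline RL selects a policy from logged experience. A policy selected because its estimated value is high tends to be one whose value was overestimated, an effect known as the optimizer's curse [1]. The reported value is then misleading, and the selected policy can be worse than the behavior policy that produced the data. Existing remedies act on the critic or on the policy.

The main remedy for the critic is pessimism. It attains the minimax rate in tabular problems under single-policy concentrability [2]–[4], but it underestimates by design. Evaluation on separate data removes selection bias [5], although it still needs an off-policy estimator. Importance sampling [6] is unbiased, with a variance that can be exponential in the horizon. Model-based estimation [7] and Bellman calibration [8] give guarantees with nonzero error terms. Dong, Huang, Pang and Chen [9] proposed to counter overestimation and pessimism together by pulling the critic toward the *Q*-function of the behavior policy. They bound the error of this behavioral advantage corrected policy evaluation (BAC-PE) for a fixed policy, and they observe that the bias is smallest at an intermediate correction strength. Their work raises the question of whether the behavior value can eliminate both biases for a learned policy.

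The main remedy for the policy is to stay with the behavior policy unless the data justify a change [10]–[13]. The resulting guarantees allow a failure probability, an additive loss, or both. They do not imply that learning helps on average, and they do not imply that a larger dataset helps more than a smaller one. The latter property is called monotonicity. It was posed as an open problem in supervised learning [14] and has been achieved for classification [15], [16]. Those constructions compare hypotheses on fresh samples, which off-policy data do not directly allow.

Three obstacles stand in the way of exact guarantees: (1) a new policy can reach states for which the evaluation data contain nothing, (2) a rule that sometimes accepts a worse candidate loses a positive amount in expectation, and (3) the candidate must be both nearly optimal and cheap to evaluate. We overcome them for tabular episodic problems with returns in $[0,1]$ and a known Markov behavior policy. Our contributions are the following.

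1. We give a state-dependent form of BAC-PE that is exactly unbiased for policies that eventually hand control to the behavior policy. It needs two held-out samples for each state-action pair that can be played before the handover. Its variance bound has no explicit dependence on the horizon or the number of states (Theorem 1).
2. We prove that independent one-step transitions are insufficient. With such data, no consistent learner is exactly unbiased, and none is always at least as good as the behavior policy in expectation (Theorem 2). Attaching one behavior return to each transition makes both possible (Corollary 1).
3. Our main result is the behavior-anchored monotone improvement (BAMI) algorithm, which learns a mixture of history-dependent policies from logged episodes. Without any coverage assumption, its expected return is nondecreasing from the behavior value onward, and its critic is exactly unbiased (Theorem 3).
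4. BAMI competes with every deterministic Markov policy of concentrability $C$ at the rate $\widetilde O\big(\sqrt{CH(S+H)/n}+CH^3S/n\big)$, without knowing $C$. For $S\ge H$, $2\le C\le A$ and large $n$, exactness therefore costs only logarithmic factors.

To our knowledge, no earlier offline RL method combines an exact guarantee on expected improvement with a sample complexity polynomial in the horizon. Several ingredients have precedents. Blending with a reference value as a form of random handover appears in [17], [18], and falling back to the behavior policy where data are scarce appears in [12]. Replaying logged transitions from queues is due to Mandel et al. [19]. Our weight update is a linear reinforcement rule of the kind known to improve expected payoffs in bandits [20], [21]. Comparing learners across growing sample sizes follows [15], [16], and bounded density ratios are used for planning in [22]. The new steps are a replay that the anchor always lets finish, a counterweight policy that cancels the cost of wrong acceptances, and a planner whose output can be replayed often enough to preserve the minimax rate.

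## II. Preliminaries

### A. Episodic Reinforcement Learning

A Markov decision process (MDP) has $H\ge2$ disjoint layers of at most $S$ states, followed by a terminal state. Each state has at most $A$ actions. A pair $x=(s,a)$ has an unknown reward $r_x\ge0$ and an unknown distribution $P_x$ on the next layer. The rewards along any path of positive-probability transitions sum to at most one. A discount factor can be absorbed into the rewards. The first layer consists of a single pair $x_1$, whose transition draws the initial state.

Policies may be randomized and may depend on the history. A mixture draws one of its components at the start of an episode. We write $J(\pi)$ for the expected return of $\pi$, and $d^\pi_x$ for the probability that it plays $x$.

### B. Offline Reinforcement Learning

The learner knows a Markov behavior policy $\mu$ and receives $n$ independent episodes generated by it. The value functions of $\mu$ are $V^\mu$ and $Q^\mu$. The concentrability of $\pi$ is $C^\pi=\max_x d_x^\pi/d_x^\mu$, with $0/0=0$.

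A learner returns a policy $\widehat\pi$ and a value estimate $\widehat J$. It is *harmless* if $\mathbb E J(\widehat\pi)\ge J(\mu)$ in every MDP. It is *unbiased* if $\mathbb E\widehat J=\mathbb EJ(\widehat\pi)$ in every MDP.

The symbol $\lesssim$ hides an absolute constant. We use the Chernoff bounds for a binomial variable $X$:

$$
\Pr(X\le \mathbb EX/2)\le e^{-\mathbb EX/8},\qquad \Pr(X\ge2y)\le e^{-y/3}\quad(y\ge\mathbb EX). \tag{1}
$$

### C. Behavioral Advantage Correction

For a target policy with Bellman operator $\mathcal B$, BAC-PE [9] solves

$$
Q=\mathcal BQ+\eta\,(Q^\mu-Q), \tag{2}
$$

where $\eta\ge0$ is the correction coefficient.

## III. Anchored Evaluation and Monotone Policy Design

### A. Anchored Policy Evaluation

We first describe the policies whose values a corrected critic computes.

**Definition 1.** An *anchored policy* $\sigma$ consists of a set $U$ of pairs containing $x_1$, and numbers $\theta(a|s)\ge0$ that vanish outside $U$, equal one at $x_1$, and satisfy $\kappa(s):=\sum_a\theta(a|s)\le1$. At state $s$, it plays $a$ and keeps control with probability $\theta(a|s)$. With probability $1-\kappa(s)$, it hands control to $\mu$, which acts from $s$ to the end of the episode. We write $\nu_x$ for the probability that $x$ is played before the handover.

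Before the handover, the action values of $\sigma$ satisfy

$$
Q_x=r_x+\mathbb E_{s'\sim P_x}\Big[\sum_a\theta(a|s')Q_{s',a}+(1-\kappa(s'))V^\mu(s')\Big]. \tag{3}
$$

If $\kappa=1/(1+\eta)$ after the first layer, (3) is exactly (2) for the target policy $\theta/\kappa$. Anchored policies thus correspond to BAC-PE with a state-dependent coefficient. The choice $U=\{x_1\}$ gives $\mu$ itself.

**Definition 2.** A *bank of size $m$* consists of $H$ groups of $m$ logged episodes. An episode of group $h$ that plays $x$ at step $h$ reveals $r_x$ and adds a *record* $(s',G)$ to the queue of $x$. Here $s'$ is its next state, and $G$ is its total reward from $s'$ onward. The length of the queue is $M_x$. The bank *covers* $\sigma$ if $M_x\ge2$ for all $x\in U$.

Each $M_x$ is binomial with mean $md^\mu_x$. Conditionally on all queue lengths, the records are independent. By the Markov property, a record in queue $x$ has $s'\sim P_x$, and its $G$ is distributed as a return of $\mu$ from $s'$.

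When the bank covers $\sigma$, we compute the sample version of (3) backward over the layers:

$$
\widehat Q_x=r_x+\frac1{M_x}\sum_{(s',G)\text{ in queue }x}\Big[\sum_a\theta(a|s')\widehat Q_{s',a}+(1-\kappa(s'))G\Big],\qquad x\in U. \tag{4}
$$

Put $\widehat J(\sigma)=\widehat Q_{x_1}$.

**Theorem 1.** Suppose that $\sigma$ is chosen using only the queue lengths and data independent of the bank, and that the bank covers $\sigma$. Then $\widehat J(\sigma)\in[0,1]$. Conditionally on $\sigma$ and the queue lengths,

$$
\mathbb E\widehat Q_x=Q_x\quad(x\in U),\qquad \operatorname{Var}\widehat J(\sigma)\le\frac12\max_{x\in U}\frac{\nu_x}{M_x}. \tag{5}
$$

*Proof:* See Appendix A.

### B. Necessity of the Behavior Value

In (4), the return $G$ supplies a value for a next state about which nothing else is known. The next theorem shows that this information cannot be recovered from one-step samples. By *independent transitions* we mean $n$ samples $(x,r_x,s')$ from each layer, with $x\sim d^\mu$ and $s'\sim P_x$, all mutually independent.

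**Theorem 2.** There are a behavior policy and a deterministic MDP with $H=4$, $S=3$ and $A=2$, whose optimal policy $\pi^*$ has $J(\pi^*)=1$ and $C^{\pi^*}=2$, with the following property. Fix any $n$ and any learner that uses independent transitions. If the learner is harmless, or is unbiased, over all MDPs on the same states and actions, then $\mathbb EJ(\widehat\pi)=1/2$ on this MDP.

*Proof:* See Appendix B.

**Remark 1.** Theorem 2 concerns exact guarantees. It does not exclude learners whose bias and expected loss are small but positive.

### C. Monotone Policy Scheme

For an integer $m\ge8$, put

$$
k=Hm,\qquad \ell=10\log(SAk),\qquad c=k^{-H}. \tag{6}
$$

Note that $\ell>27$. A rule that can only move from $\mu$ toward a candidate loses on average whenever the candidate is worse and is sometimes accepted. The next lemma makes it possible to move away from the candidate as well.

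**Lemma 1.** Suppose that $\mu(a|s)\ge1/k$ for all $(s,a)\in U$. There is a policy $\bar\sigma$, computable from $\sigma$ and $\mu$, such that

$$
\mu=c\,\sigma+(1-c)\,\bar\sigma \tag{7}
$$

as laws of episodes in every MDP. The likelihood ratio of $\bar\sigma$ to $\mu$ is computable and lies in $[0,2]$.

*Proof:* For a history $\tau$ of states and actions, let $\rho[\tau]$ be the probability that a policy $\rho$ chooses these actions when shown these states. It does not depend on the MDP. The probability of $\tau$ is $\rho[\tau]$ times a product of transition probabilities.

Both before and after the handover, $\sigma$ plays $a$ at $s$ with probability at most $k\mu(a|s)$. Hence $c\sigma[\tau]\le\mu[\tau]$. The numbers

$$
\bar\sigma[\tau]=\frac{\mu[\tau]-c\sigma[\tau]}{1-c}
$$

therefore lie in $[0,2\mu[\tau]]$, and they satisfy $\sum_a\bar\sigma[\tau,s,a]=\bar\sigma[\tau]$. The ratios $\bar\sigma[\tau,s,a]/\bar\sigma[\tau]$ define the required policy. ∎

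We call $\bar\sigma$ the *counterweight* of $\sigma$. A bank supplies unbiased *draws* of the value of either kind of policy.

- A draw for an anchored policy is a *replay*. Start at $x_1$. At a pair $x$, collect $r_x$ and remove the first record $(s',G)$ from its queue. Continue at $(s',a)$ with probability $\theta(a|s')$. With the remaining probability, collect $G$ and stop. The bank is *ready* if every queue in $U$ is nonempty.
- A draw for a counterweight is the return of the next unused episode of group 1, multiplied by its likelihood ratio. The bank is *ready* if such an episode remains.

A replay uses each queue at most once. A replay started on a ready bank therefore always finishes, whichever states it meets.

**Definition 3.** A *duel* between an anchored policy $\sigma$ and a policy $\rho$ of either kind uses one fresh bank of size $m$ for each. It starts from a share $p_0\in(0,1]$ for $\sigma$. While both banks are ready, round $t$ takes draws $G_t$ for $\sigma$ and $G_t'$ for $\rho$, and sets

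$$
p_t=p_{t-1}+\frac14\sqrt{\frac{H\ell}{H\ell+t}}\;p_{t-1}(1-p_{t-1})(G_t-G'_t). \tag{8}
$$

The duel returns its last share $p$.

The length of a duel depends on how quickly the queues are consumed. Define the *load* of an anchored policy by

$$
\Gamma_m(\sigma)=
\begin{cases}
\max_{x\in U}\nu_x/d_x^\mu,&\text{if }md_x^\mu\ge16\ell\text{ for all }x\in U\setminus\{x_1\},\\
1/\min_{x\in U}d_x^\mu,&\text{otherwise.}
\end{cases} \tag{9}
$$

We always have $1\le\Gamma_m(\sigma)\le1/\min_{x\in U}d^\mu_x$. In the second case of (9), $\Gamma_m(\sigma)>m/(16\ell)$. A counterweight has load one by definition. For either kind of policy, put

$$
\varepsilon_m(\rho)=2\sqrt{H\ell^3\,\Gamma_m(\rho)/m}.
$$

Loads appear only in the analysis.

**Lemma 2.** Let $\Delta=J(\sigma)-J(\rho)$ and $p_0\ge e^{-H\ell}$. Then $p\in[0,1]$, and

$$
\Delta\,\mathbb E[p-p_0]\ge0,\qquad \Delta\,\mathbb E[1-p]\le\max\{\varepsilon_m(\sigma),\varepsilon_m(\rho)\}. \tag{10}
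$$

*Proof:* See Appendix C.

Thus the mixture $p\sigma+(1-p)\rho$ is, in expectation, no worse than the initial mixture. If the loads are moderate, it is also nearly as good as $\sigma$, even when $\sigma$ starts with an exponentially small share.

## IV. Algorithm Implementation and Guarantees

### A. Candidate Generation

The planner uses $k$ episodes and the queue lengths $M_x$ of a separate *evaluation bank* of size $m$. Let $N_x$ and $\widehat P_x$ be the counts and empirical transitions of the $k$ episodes. Set $N_0=16H^2\ell$ and

$$
U=\{x_1\}\cup\{x=(s,a):N_x\ge N_0,\ M_x\ge2,\ \mu(a|s)\ge1/k\}.
$$

For a nonnegative vector $f$ supported on $U$, write $q(s)=\sum_yf_y\widehat P_y(s)$ for its inflow into $s$. Let $\mathrm{LP}(C)$ be the maximum of $\sum_xf_xr_x$ subject to $f_{x_1}=1$, to $\sum_af_{s,a}\le q(s)$ after the first layer, and to

$$
\max_{x\in U}\frac{f_x}{N_x}\le\frac{4C}{k},\qquad \sum_{x\in U}\frac{f_x}{N_x}\le\frac{4CHS}{k}. \tag{11}
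$$

This linear program is feasible for every $C\ge1$. Define

$$
b(C)=9\sqrt{\frac{CH(H+S)\ell^3}{k}}+\frac{40\,CH^3S\ell}{k}. \tag{12}
$$

Choose $\widehat C\in\{1,2,4,\dots\}$ to maximize $\mathrm{LP}(C)-2b(C)$. Since $\mathrm{LP}(C)\in[0,1]$, values above $k$ need not be tried. From an optimal $f$ for $\widehat C$, define the candidate $\sigma$ by $\theta(a|s)=f_{s,a}/q(s)$ after the first layer, with $0/0=0$.

**Lemma 3.** For every deterministic Markov policy $\pi$ with $C^\pi<\infty$ and every $m'\ge m$,

$$
\mathbb E\min\big\{1,\,[J(\pi)-J(\sigma)+\varepsilon_m(\sigma)]_+\big\}\le10\,b(C^\pi), \tag{13}
$$

$$
\mathbb E\Big[\sqrt{\Gamma_{m'}(\sigma)}\;\mathbf 1\{J(\sigma)\le J(\pi)\}\Big]\le27\sqrt{C^\pi(1+S/H)}. \tag{14}
$$

*Proof:* See Appendix D.

By (13), the candidate is competitive even after paying for its own duels. By (14), a candidate that falls short of $\pi$ can be evaluated cheaply, and hence replaced, later on.

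### B. The BAMI Algorithm

BAMI maintains a mixture of $\mu$, the past candidates and their counterweights. It reads the episodes in order.

> **Algorithm 1: BAMI**
>
> **Initialize:** Give weight one to $\mu$.
>
> **For** stages $j=1,2,\dots$, with $m=2^{j+2}$ and $k,\ell,c$ as in (6), while $4jk$ unused episodes remain:
>
> 1. Take $k$ planning episodes and an evaluation bank. Compute a candidate $\sigma_j$ and its counterweight $\bar\sigma_j$.
> 2. Remove weight $2^{-j}$ from $\mu$. Give $2^{-j}(1-c)$ to $\bar\sigma_j$. Divide the remaining $2^{-j}c$ into $2j-1$ equal *stakes* held by $\sigma_j$.
> 3. For each $\rho\in\{\sigma_1,\dots,\sigma_{j-1},\bar\sigma_1,\dots,\bar\sigma_j\}$, form a pool of total weight $W_\rho$ from one stake and the weight of $\rho$. Run a duel between $\sigma_j$ and $\rho$ from $p_0=\text{stake}/W_\rho$. Give $pW_\rho$ to $\sigma_j$ and $(1-p)W_\rho$ to $\rho$.
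>
> **Output:** The mixture $\widehat\pi_n$, and the correspondingly weighted average $\widehat J_n$ of the component estimates below.

Each $\sigma_i$ is estimated by (4) on the most recent evaluation bank that covers it. The bank of stage $i$ always does. The policy $\mu$ and the counterweights are estimated by importance sampling on group 1 of the latest evaluation bank. If no stage has been completed, $\widehat J_n$ is the mean logged return.

The algorithm uses polynomially many arithmetic operations, random draws and linear programs of polynomial size. It has no tuning parameter.

### C. Performance Guarantees

**Theorem 3.** In the setting of Section II, let $\Lambda=\log(2SAHn)$. BAMI has the following properties for every MDP and every known Markov behavior policy.

(a) *Monotone improvement.*

$$
J(\mu)=\mathbb EJ(\widehat\pi_0)\le\mathbb EJ(\widehat\pi_1)\le\mathbb EJ(\widehat\pi_2)\le\cdots.
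$$

Moreover, the returns of the mixtures at the ends of the stages form a submartingale.

(b) *Zero bias.* For every $n\ge1$, we have $\widehat J_n\in[0,2]$ and $\mathbb E[\widehat J_n\mid\widehat\pi_n]=J(\widehat\pi_n)$.

(c) *Rates.* For every $n\ge1$ and every deterministic Markov policy $\pi$,

$$
J(\pi)-\mathbb EJ(\widehat\pi_n)\lesssim\Lambda^3\left(\sqrt{\frac{C^\pi H(S+H)}{n}}+\frac{C^\pi H^3S}{n}\right). \tag{15}
$$

If $\pi^*$ is an optimal deterministic Markov policy, then also

$$
\mathbb E\big|\widehat J_n-J(\widehat\pi_n)\big|\lesssim\Lambda^2\sqrt{C^{\pi^*}(S+H)/n}. \tag{16}
$$

*Proof:* See Appendix E.

**Remark 2.** For $S\ge H$ and $n\ge C^\pi H^5S$, the bound (15) is $\widetilde O(\sqrt{C^\pi HS/n})$. Xie et al. [3] show that, with rewards in $[0,1]$ at each step and concentrability $C\ge2$, a learner that knows $\mu$ needs $\Omega(H^3S\min\{C,A\}/\epsilon^2)$ episodes to reach a small suboptimality $\epsilon$. Dividing their rewards by $H$ shows that our rate is optimal up to logarithms when $2\le C\le A$. That lower bound applies to all learners, whether or not they satisfy (a) and (b).

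The following corollary shows that behavior returns alone overcome Theorem 2.

**Corollary 1.** Suppose that each independent transition $(x,r_x,s')$ comes with an independently generated return of $\mu$ from $s'$. For every $n\ge1$, there is a harmless and unbiased learner that satisfies (15).

*Proof:* See Appendix F.

## V. Conclusion

In tabular episodic problems with a known behavior policy, anchoring to the behavior value allows a critic with no bias in either direction and a learner whose expected return never falls. In the regime of Remark 2, both are compatible with the minimax rate up to logarithms. Neither is available to a consistent learner that sees only independent transitions.

The improvement guarantee holds in expectation, so a single run can return a policy worse than $\mu$. The output is a history-dependent mixture, and the constants were not chosen for practical use. We leave open whether the extra powers of $H$ in (15) are necessary, and whether a sampler for $\mu$, such as a diffusion model, can replace knowledge of its probabilities.

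## Appendix A: Proof of Theorem 1

Condition on $\sigma$ and the queue lengths. The estimates in layer $h+1$ are independent of the records in layer $h$. Comparing (3) and (4), backward induction gives $\mathbb E\widehat Q_x=Q_x$. The estimate $\widehat J(\sigma)$ is an average of total rewards of paths with positive-probability transitions, so it lies in $[0,1]$.

For a record in queue $x$, put

$$
Y_x=\sum_a\theta(a|s')Q_{s',a}+(1-\kappa(s'))G.
$$

Let $\omega_x=\operatorname{Var}Y_x$, and let $\overline Y_x$ be the average over the queue. Let $\widehat\nu_x$ be the analogue of $\nu_x$ under the empirical transitions of the bank. It depends only on earlier layers and has mean $\nu_x$. Unrolling (4) gives

$$
\widehat J(\sigma)-J(\sigma)=\sum_{x\in U}\widehat\nu_x(\overline Y_x-\mathbb EY_x).
$$

The terms are uncorrelated, so

$$
\operatorname{Var}\widehat J(\sigma)=\sum_{x\in U}\frac{\mathbb E\widehat\nu_x^2}{M_x}\,\omega_x. \tag{17}
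$$

Let $\Sigma_x$ be the variance of the return of $\sigma$ from $x$. Conditioning on the record and then on the next decision gives

$$
\Sigma_x\ge\omega_x+\mathbb E_{s'\sim P_x}\sum_a\theta(a|s')\Sigma_{s',a}.
$$

Therefore $\sum_x\nu_x\omega_x\le\Sigma_{x_1}\le1/4$.

Now apply the same two calculations to the indicator that $y$ is played before the handover, with $G$ replaced by zero. They give numbers $\omega^y_x\ge0$, which vanish unless $x$ is in an earlier layer than $y$, such that

$$
\operatorname{Var}\widehat\nu_y=\sum_x\frac{\mathbb E\widehat\nu_x^2}{M_x}\,\omega_x^y,\qquad \sum_x\nu_x\omega_x^y\le\nu_y.
$$

Let $\beta=\max_{x\in U}\nu_x/M_x$. We claim that $\mathbb E\widehat\nu_y^2/M_y\le2\beta\nu_y$ for all $y\in U$. If this holds in all earlier layers, then $\operatorname{Var}\widehat\nu_y\le2\beta\nu_y$. Since $M_y\ge2$,

$$
\frac{\mathbb E\widehat\nu_y^2}{M_y}\le\frac{\nu_y^2+2\beta\nu_y}{M_y}\le2\beta\nu_y.
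$$

The claim follows by induction, and (17) gives $\operatorname{Var}\widehat J(\sigma)\le\beta/2$. ∎

## Appendix B: Proof of Theorem 2

Layer 2 has one state, with actions $+$ and $-$, which $\mu$ chooses uniformly. Every other state has one action. Layer 3 has states $s_g,s_b,s_o$. Layer 4 has a winning state with reward one and a losing state. All other rewards are zero.

The state $s_g$ leads to a win, $s_b$ leads to a loss, and $s_o$ leads to a win with probability $v$. For $|u|\le t$ and $|\delta|+2t\le1$, set

$$
P(s_g|\pm)=\frac{1\pm\delta}{2},\qquad P(s_o|\pm)=\frac{t\pm u}{2},
$$

and send the remaining probability to $s_b$. The MDP in the statement has $\delta=1$ and $t=u=v=0$.

Put $z=tv$. The transitions from layer 3 have probabilities $1/2$, $(1-t)/2$, $z/2$ and $(t-z)/2$. The winning state has probability $J(\mu)=(1+z)/2$. Hence every sample, from every layer, has a law that is affine in $(\delta,u,t,z)$.

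There are finitely many datasets. As in the classical theory of unbiased estimation [23], the expectation of every integrable statistic is therefore a polynomial in these four variables. Let $F(\delta,u,t,z)$ be the polynomial $\mathbb E\widehat\pi(+)-1/2$. The two action values differ by $\delta+uv$, so

$$
\mathbb EJ(\widehat\pi)-J(\mu)=F(\delta,u,t,z)\,(\delta+uv). \tag{18}
$$

It suffices to prove that $F(\delta,0,0,0)=0$ for all $\delta$.

*Harmless learners.* Fix $0<t<1/3$, $u=ty$ with $|y|<1$, and $0<v<1$. Then $\delta$ can vary on both sides of $-uv$. Since (18) is nonnegative, continuity forces $F$ to vanish at $\delta=-uv$. Thus

$$
F(-tyv,\ ty,\ t,\ tv)=0
$$

on an open set, and hence identically in $(t,y,v)$.

This substitution sends the monomial $\delta^{i_1}u^{i_2}t^{i_3}z^{i_4}$ to

$$
(-1)^{i_1}\,t^{i_1+i_2+i_3+i_4}\,y^{i_1+i_2}\,v^{i_1+i_4}.
$$

The only monomial sent to a multiple of $(tyv)^i$ is $\delta^i$. Its coefficient in $F$ must therefore be zero for every $i\ge0$.

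*Unbiased learners.* The quantity $B=\mathbb E\widehat J-J(\mu)$ is a polynomial in $(\delta,u,t,z)$. By (18), $(t\delta+uz)F=tB$ on an open set, and hence identically. Setting $t=0$ gives $uz\,F(\delta,u,0,z)=0$ as a polynomial. Thus $F(\delta,u,0,z)$ is the zero polynomial. ∎

## Appendix C: Proof of Lemma 2

Condition on the queue lengths. For the analysis, extend every queue, and the list of episodes in group 1, to an infinite independent sequence with the same law. The rounds of the extended duel are independent and identically distributed. Let $\tau\le m$ be the number of rounds in the actual duel. Readiness is determined by the queue lengths and the completed rounds, so $\tau$ is a stopping time and $p=p_\tau$.

Write $L=H\ell$, $\alpha_t=\frac12\sqrt{L/(L+t)}$ and $Z_t=(G_t-G_t')/2$. Then $|Z_t|\le1$, $\mathbb EZ_t=\Delta/2$, and

$$
p_t-p_{t-1}=\alpha_tp_{t-1}(1-p_{t-1})Z_t.
$$

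Thus $p_t\in(0,1]$, and $\Delta p_t$ is a submartingale. Optional stopping proves the first inequality in (10).

For the second inequality, we may assume that $\Delta>0$ and that its right-hand side is below one. Let $\Gamma$ be the larger of the two loads. Then $m>4H\ell^3\Gamma$, which excludes the second case of (9). Put $T=\lfloor m/(4\Gamma)\rfloor$, so that $T\ge L$ and $T\ge m/(8\Gamma)$.

Consider a queue $x\ne x_1$ required by one of the two policies. The number of its records used in $T$ rounds is binomial, with mean $T\nu_x\le md_x^\mu/4$. By (1) and $md_x^\mu\ge16\ell$, this number is below $md_x^\mu/2$ and $M_x$ is above $md_x^\mu/2$, except with probability $2e^{-\ell}$. Group 1 has $m>T$ episodes. A union bound, with the queue lengths now random, gives

$$
\Pr(\tau<T)\le4SAHe^{-\ell}\le1/k.
$$

We next use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and the fact that $\mathbb Ep_t$ is nondecreasing. They give

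$$
0\ge\mathbb E\log p_T\ge-L+\frac\Delta2\,\mathbb E[1-p_T]\sum_{t\le T}\alpha_t-\sum_{t\le T}\alpha_t^2.
$$

Here $\sum_{t\le T}\alpha_t\ge\sqrt{LT/8}$ and $\sum_{t\le T}\alpha_t^2\le\frac L4\log(1+T)\le L\ell/40$. Consequently,

$$
\Delta\,\mathbb E[1-p_T]\le2\sqrt8\Big(1+\frac\ell{40}\Big)\sqrt{\frac LT}\le\frac\ell2\sqrt{\frac LT}\le\sqrt{\frac{2H\ell^3\Gamma}{m}}.
$$

Finally, optional stopping gives

$$
\mathbb E[1-p_\tau]\le\mathbb E[1-p_{\tau\wedge T}]\le\mathbb E[1-p_T]+1/k.
$$

Since $\Delta\le1$, the second inequality follows. ∎

## Appendix D: Proof of Lemma 3

*1) A concentration event.* For a function $V$ with values in $[0,1]$ and a visited pair $x$, put $\xi_x=(P_x-\widehat P_x)V$ and $v_x=\operatorname{Var}_{\widehat P_x}(V)$. For $\lambda\in\{1/8,1/9,\dots,1/k\}$, define

$$
K_x=N_x\big[\lambda|\xi_x|-\lambda^2(v_x+\xi_x^2)\big]. \tag{19}
$$

Fix $V$, $\lambda$ and a layer, and condition on the pairs played in that layer. The variables $K_x$ of the layer are then independent. With $Y_i=V(s_i')-P_xV$ for the samples at $x$,

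$$
K_x=\max_\pm\sum_i(\pm\lambda Y_i-\lambda^2Y_i^2).
$$

The inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$ gives $\mathbb Ee^{K_x}\le2$. Summing over the layer,

$$
\mathbb E\exp\sum_x(K_x-\ell)_+\le(1+2e^{-\ell})^{SA}\le2.
$$

The sum therefore exceeds $S\ell$ with probability at most $2e^{-S\ell}$.

Take a union bound over the layers, over $\lambda$, and over the functions on the next layer with values in $\{0,1/k,\dots,1\}$. The failure probability is at most $2Hk(k+1)^Se^{-S\ell}\le k^{-6}$. Rounding $V$ down to this grid changes each $K_x$ by at most one. Hence, outside the failure event, for all $V$ and $\lambda$,

$$
\sum_x(K_x-2\ell)_+\le HS\ell, \tag{20}
$$

where the sum now runs over all layers.

By (1), except with probability $k^{-6}$, we also have $N_x<\max\{2kd_x^\mu,N_0\}$ for every $x$. This implies

$$
d_x^\mu\ge\frac{N_x}{2k}\ge\frac{N_0}{2k}\qquad(x\in U\setminus\{x_1\}). \tag{21}
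$$

Let $\mathcal E$ be the event that (20) and (21) hold. Then $\Pr(\mathcal E^c)\le2k^{-6}$.

*2) Every feasible flow is accurate on $\mathcal E$.* Let $f$ be feasible for $C$, let $\sigma$ be its anchored policy, and put $\zeta=CHS\ell/k$. Let $g$ be either the reward $r$ or the indicator of one pair. Let $V$ and $Q$ be the true value functions of the $g$-reward collected before the handover. They take values in $[0,1]$.

Put $\widehat g=\sum_xf_xg_x$ and $D=\sum_xf_x|\xi_x|$. Multiplying $Q_x=g_x+\widehat P_xV+\xi_x$ by $f_x$ and summing gives

$$
\sum_x\nu_xg_x-\widehat g=\sum_xf_x\xi_x.
$$

Jensen's inequality gives $q(s)V(s)^2\le\sum_af_{s,a}Q_{s,a}^2$. Therefore

$$
\sum_xf_xv_x\le\sum_xf_x\big[Q_x^2-(\widehat P_xV)^2\big]\le2\widehat g+2D.
$$

By (11) and (20), $\sum_xf_xK_x/N_x\le12\zeta$. Substituting these bounds into (19), and using $\xi_x^2\le|\xi_x|$, yields $D\le\lambda(2\widehat g+3D)+12\zeta/\lambda$. Since $\lambda\le1/8$,

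$$
\Big|\sum_x\nu_xg_x-\widehat g\Big|\le4\lambda\widehat g+\frac{20\zeta}{\lambda}. \tag{22}
$$

First take $g=r$ and $1/\lambda=\max\{8,\lceil\zeta^{-1/2}\rceil\}\le k$. The right-hand side of (22) is at most $24\sqrt\zeta+160\zeta\le b(C)$. Rewards after the handover are nonnegative, so

$$
J(\sigma)\ge\sum_xf_xr_x-b(C). \tag{23}
$$

Next take the indicator of $x$ and $\lambda=1/8$. This gives $\nu_x\le\frac32f_x+160\zeta$. By (11) and (21),

$$
\nu_x/d_x^\mu\le12C+20CS/H\qquad(x\in U).
$$

The ratio $\ell/m$ decreases with $m$. If $\ell'$ corresponds to $m'\ge m$, then (21) gives $m'd_x^\mu\ge8H\ell m'/m\ge16\ell'$ for $x\in U\setminus\{x_1\}$. The first case of (9) therefore applies, and

$$
\Gamma_{m'}(\sigma)\le20C(1+S/H),\qquad\varepsilon_m(\sigma)\le b(C). \tag{24}
$$

*3) The comparator is nearly feasible.* From now on, let $C$ be the power of two in $[C^\pi,2C^\pi)$, and put $R=[J(\pi)-\mathrm{LP}(C)]_+$. We show that

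$$
\mathbb ER\le2b(C). \tag{25}
$$

Consider the at most $HS$ pairs with $d_x:=d_x^\pi>0$. Call such a pair *good* if $x\in U$ and $N_x\ge kd_x^\mu/2$. Define a flow on these pairs, layer by layer, by

$$
f_x=\min\{q_x,2d_x\}\,\mathbf 1\{x\text{ is good}\},
$$

where $q_x$ is the inflow into the state of $x$ and $q_{x_1}=1$. On good pairs, $f_x\le2Cd_x^\mu\le4CN_x/k$. Hence $f$ is feasible for $C$.

For $g$ as in Step 2, let $V$, $Q$ and $J_g$ now denote the true values of $\pi$ for the reward $g$. Telescoping gives

$$
\sum_xf_xg_x=J_g+X_g-\sum_x(q_x-f_x)Q_x,\qquad X_g=\sum_yf_y(\widehat P_y-P_y)V. \tag{26}
$$

The flow in a layer is determined by the evaluation queue lengths and by the planning episodes up to their actions in that layer. The terms of $X_g$ are therefore centered and uncorrelated. Since $f_y^2/N_y\le8Cd_y/k$ on good pairs, the law of total variance gives

$$
\mathbb EX_g^2\le\frac{8C}{k}\sum_yd_y\operatorname{Var}_{P_y}(V)\le\frac{8C}{k}J_g. \tag{27}
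$$

When $g$ is the indicator of $x$, (26) implies $q_x\le d_x+X_g$. Hence

$$
\mathbb E(q_x-2d_x)_+\le\frac{\mathbb EX_g^2}{4d_x}\le\frac{2C}{k}.
$$

If $kd_x^\mu\ge2N_0$, then $\mu(a|s)\ge1/k$, and (1), applied to $N_x$ and $M_x$, shows that $x$ is good except with probability $1/k$. Otherwise $d_x\le2CN_0/k$. In both cases,

$$
\mathbb E(q_x-f_x)\le\mathbb E(q_x-2d_x)_++2d_x\Pr(x\text{ is not good})\le5CN_0/k.
$$

Taking $g=r$ in (26) and (27) now gives

$$
\mathbb ER\le\sqrt{8C/k}+5CN_0HS/k\le2b(C).
$$

*4) Selection.* Let $\sigma$ be the selected candidate. On $\mathcal E$, (23) and the choice of $\widehat C$ give

$$
J(\pi)-J(\sigma)+b(\widehat C)\le R+2b(C). \tag{28}
$$

By (24) and (25), the left-hand side of (13) is at most $4b(C)+2k^{-6}\le10b(C^\pi)$.

If $\widehat C\ge C$, then $\sqrt{\widehat C/C}\le b(\widehat C)/b(C)$. Thus, on $\mathcal E\cap\{J(\sigma)\le J(\pi)\}$, (28) implies $\sqrt{\widehat C/C}\le2+R/b(C)$. By (24) and (25), this event contributes at most $4\sqrt{40C^\pi(1+S/H)}$ to (14).

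Every pair in $U$ has $N_x\ge2$. Therefore

$$
\mathbb E\Gamma_{m'}(\sigma)\le\sum_{x:\,d_x^\mu>0}\frac{\Pr(N_x\ge2)}{d_x^\mu}\le k^2\sum_xd_x^\mu\le k^3.
$$

By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $\sqrt{2k^{-3}}\le1$. Adding the two contributions proves (14). ∎

## Appendix E: Proof of Theorem 3

*Part (a).* Condition on everything that precedes the duels of stage $j$. By (7), Step 2 does not change the return of the mixture. Each stake is at least $k^{-H-2}\ge e^{-H\ell}$ and $W_\rho\le1$, so Lemma 2 applies to every duel. The duel with $\rho$ changes the return by

$$
W_\rho\,(p-p_0)\big(J(\sigma_j)-J(\rho)\big),
$$

whose conditional expectation is nonnegative. This proves the submartingale property. The output does not change between the ends of stages, which occur at fixed sample sizes. Part (a) follows.

*Part (b).* The claim is immediate before the first stage ends. Afterward, let $\mathcal G$ be generated by the algorithm's randomness, all data outside the evaluation banks, and the queue lengths of the evaluation banks. The output mixture and the choice of a bank for each component are $\mathcal G$-measurable.

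Conditionally on $\mathcal G$, each estimate (4) is unbiased by Theorem 1. The episodes of group 1 remain independent episodes of $\mu$, because their queue has the fixed length $m$. The importance sampling estimates are therefore also conditionally unbiased. All estimates lie in $[0,2]$. Hence $\mathbb E[\widehat J_n\mid\mathcal G]=J(\widehat\pi_n)$, which proves (b).

*Part (c).* If no stage has ended, then $n<32H$. In that case (15) is trivial, and (16) holds for the mean logged return. Otherwise, let $j$ be the last completed stage, with parameters $m,k,\ell$. The stage sizes give

$$
n/(32j)\le k\le n,\qquad j\lesssim\Lambda,\qquad\ell\lesssim\Lambda. \tag{29}
$$

Condition again on everything before the duels of stage $j$, and put

$$
X=\min\{1,[J(\pi)-J(\sigma_j)+\varepsilon_m(\sigma_j)]_+\},\qquad
Y=\sum_{i<j}\varepsilon_m(\sigma_i)\mathbf 1\{J(\sigma_i)\le J(\pi)\}.
$$

We claim that each pool $p\sigma_j+(1-p)\rho$ has conditional expected suboptimality at most $X+Y$ relative to $\pi$.

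If $J(\rho)>J(\pi)$, its suboptimality is at most $[J(\pi)-J(\sigma_j)]_+\le X$. Otherwise, Lemma 2 bounds the expectation by

$$
J(\pi)-J(\sigma_j)+\max\{\varepsilon_m(\sigma_j),\varepsilon_m(\rho)\}.
$$

For a counterweight, $\varepsilon_m(\rho)\le\varepsilon_m(\sigma_j)$. For an earlier candidate, $\varepsilon_m(\rho)\le Y$. Suboptimality never exceeds one, so the claim follows.

The weight outside the pools is $2^{-j}=4H/k$. Applying (13) to stage $j$ and (14) to the earlier stages gives

$$
J(\pi)-\mathbb EJ(\widehat\pi_n)\le\frac{4H}{k}+10b(C^\pi)+54j\sqrt{\frac{C^\pi H(H+S)\ell^3}{k}}.
$$

Together with (29), this proves (15).

For (16), consider the event that the last evaluation bank has $M_x\ge md_x^\mu/2$ whenever $md_x^\mu\ge16\ell$. This event belongs to $\mathcal G$, and by (1) it fails with probability at most $1/k$. On this event,

$$
\mathbb E\big[|\widehat J(\sigma_i)-J(\sigma_i)|\bigm|\mathcal G\big]\le4\sqrt{\ell\,\Gamma_m(\sigma_i)/m}.
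$$

Indeed, in the first case of (9) the last bank covers $\sigma_i$, and (5) bounds the variance by $\Gamma_m(\sigma_i)/m$. In the second case the right-hand side exceeds one.

Each importance sampling estimate has conditional mean absolute error at most $m^{-1/2}$. Every candidate satisfies $J(\sigma_i)\le J(\pi^*)$, so (14) gives

$$
\mathbb E\big|\widehat J_n-J(\widehat\pi_n)\big|\le\frac1k+\sqrt{\frac Hk}+108j\sqrt{\frac{C^{\pi^*}(H+S)\ell}{k}}.
$$

Now (29) yields (16). ∎

## Appendix F: Proof of Corollary 1

If $n<32H$, return $\mu$ and the average of $r_{x_1}+G$ over the samples of the first layer. Otherwise put $m=\lfloor n/(4H)\rfloor$. From each layer, use $k$ samples for planning and $m$ samples for each of three banks.

The records have the law stated after Definition 2, so Theorem 1 holds, and so does Lemma 2 for duels between anchored policies. Appendix D uses only two properties of the planning data. The counts are binomial, and the next states in a layer are independent draws from the $P_x$, given the earlier layers and the pairs of that layer. Both properties hold here, so Lemma 3 applies.

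Use the first bank as the evaluation bank and compute $\sigma$. On the other two banks, run a duel between $\sigma$ and the anchored policy $\mu$, starting from $p_0=c$. Return $\widehat\pi=p\sigma+(1-p)\bar\sigma$. With $\Delta=J(\sigma)-J(\mu)$, (7) gives

$$
J(\widehat\pi)=J(\mu)+\frac{p-c}{1-c}\,\Delta=J(\sigma)-\frac{1-p}{1-c}\,\Delta.
$$

By Lemma 2, the first expression has expectation at least $J(\mu)$. Conditionally on $\sigma$, the second has expectation at least $J(\sigma)-\varepsilon_m(\sigma)-2c$. Since $c\le1/k$, (13) yields (15).

Finally, replace $J(\mu)$ and $J(\sigma)$ in the first expression by their estimates (4) from the evaluation bank. The result is unbiased by Theorem 1. ∎
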